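\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dK}{d_K}
\newcommand{\cref}{c_{\rm ref}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\title{Unbounded scale-embeddings, polyhedral norms, and non-computable tables of information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We construct an infinite set of integer points in the Euclidean plane that can be encoded by finite binary strings at every positive integer scale, so that prefix information distance equals the scaled Euclidean distance up to one additive constant. A finite-dimensional normed space contains an unbounded set with such encodings if and only if its unit ball is not a polytope. In contrast, no unbounded space that is homogeneous, ultrametric or computable has an encoding with bounded error, even at one scale. This extends Hou's non-embedding theorem for lattices. We further prove that every table giving the pairwise information distances of infinitely many strings up to a constant computes a diagonally non-computable function, although the table does not identify the strings. Such a table need not compute the halting problem. The embeddings come from a lemma that prescribes the complexities of a string under conditions of rapidly growing lengths, with an error independent of the number of conditions.
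\end{abstract}

\section{Introduction}
The information distance of Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bennett} compares two strings by the lengths of the programs that convert each into the other. We work with its prefix version $\dK$. Hutter~\cite{hutter} studied this metric through scale-embeddings, which reproduce every integer multiple of a given metric with an additive error that is uniform over all pairs of points.

Bounded subsets of $(\R^m,\|\cdot\|_1)$ have scale-embeddings~\cite[Corollary 24]{hutter}, and so do finite complete bipartite graphs~\cite[Theorem 1]{hou}. Hou also bounded the number of strings lying almost between two given strings, and deduced that $\Z^m$ and $\R^m$ with the $\ell_1$ distance have no scale-embeddings~\cite[Lemma 9 and Corollaries 4, 12]{hou}. That argument uses many points on one geodesic, and Hou notes that the result makes no claim about general unbounded subsets. This suggests a question: can an unbounded set be scale-embedded if it bends away from its geodesics, and can such a set be given explicitly?

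The first answer is yes. Theorem~\ref{thm:main} attaches a margin to each term of a sequence going to infinity. An embedding can exist only if the margins tend to infinity. If they grow faster than the logarithm of the distance from the initial point, then a subsequence has a string scale-embedding with constant error. For example, an infinite subset of $\{(j^3,j^2):j\ge1\}$ in the Euclidean plane scale-embeds, but no infinite subset of $\{(j^2,j):j\ge1\}$ does. The criterion decides which finite-dimensional normed spaces contain an unbounded scale-embeddable set (Corollary~\ref{cor:norm}). To our knowledge, no unbounded space was previously known to scale-embed.

The second answer is no. The pairwise distances of infinitely many strings are never computable up to a constant, even if the strings themselves may be chosen non-effectively (Theorem~\ref{thm:table}). Unbounded homogeneous spaces are excluded as well, with no computability assumption (Corollary~\ref{cor:none}). Thus the conclusion of Hou's lattice theorem holds for every unbounded left-invariant metric on every group. On the other hand, the distances of infinitely many strings can be known up to a constant without knowledge of the halting problem.

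Strings with conditional complexities prescribed up to a constant were constructed by Vyugin~\cite{vyugin}, by Muchnik, Shen and Vyugin~\cite[Section 4]{msv}, and by Romashchenko and Shen~\cite{rs}. Those results concern plain complexity and a fixed number of strings; in~\cite{msv} the constant depends on that number. We need one constant for infinitely many strings. From the game arguments of~\cite{vyugin,msv} we take the idea of replacing a candidate whenever its complexity drops. Our extension lemma (Lemma~\ref{lem:extension}) adds one condition at a time and does not increase the error.

The statements are collected in Section~\ref{sec:main}. We build the embeddings in Section~\ref{sec:construction}, treat the geometric obstructions and normed spaces in Section~\ref{sec:obstructions}, and study distance tables in Section~\ref{sec:tables}. Section~\ref{sec:conclusion} lists what remains open. Numbered references to~\cite{hutter} follow its first arXiv version.

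\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and embeddings}
Let $K(y\mid x)$ be prefix complexity for a fixed optimal conditional machine $U$, and let $K(y)=K(y\mid\varepsilon)$, where $\varepsilon$ is the empty string. Logarithms have base two. As in~\cite{hutter,hou}, put $\dK(x,x)=0$ and
\[
 \dK(x,y)=\max\{K(x\mid y),K(y\mid x)\}+\cref\qquad(x\ne y),
\]
with a constant $\cref\ge0$ that makes $\dK$ a metric. Its balls are finite.

We use Kraft's inequality $\sum_y2^{-K(y\mid x)}\le1$ and the coding theorem~\cite[Chapter 4]{shen}: if $\mu(y\mid x)\ge0$ is lower semicomputable and $\sum_y\mu(y\mid x)$ is bounded uniformly in $x$, then
\begin{equation}\label{eq:coding}
 K(y\mid x)\le-\log\mu(y\mid x)+O(1).
\end{equation}

A \emph{bounded-error embedding} of a metric space $(S,\rho)$ is a map $f:S\to\bits^*$ such that, for some finite $E$,
\[
 |\dK(f(a),f(a'))-\rho(a,a')|\le E\qquad(a,a'\in S).
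\]
It need not be injective or computable. A \emph{string scale-embedding} consists of bounded-error embeddings $\phi_s$ of $(S,s\rho)$ for all integers $s\ge1$, with errors $O(\log(s+2))$. In a \emph{sequence scale-embedding}, the strings $\phi_s(a)$ must also be prefixes of one infinite sequence for each $a$~\cite[Definitions 8--9]{hutter}. Our negative results exclude bounded-error embeddings, and therefore both kinds of scale-embedding. Our positive results concern string scale-embeddings.

\subsection{A criterion for unbounded embeddings}
Call a sequence $a_0,a_1,\ldots$ in a metric space \emph{directed} if $r_i:=\rho(a_0,a_i)$ tends to infinity and the limits
\[
 \beta_i:=\lim_{j\to\infty}\bigl(r_j-\rho(a_i,a_j)\bigr)
\]
exist. Up to sign, these are values of a horofunction. Since $|r_j-\rho(a_i,a_j)|\le r_i$, a diagonal argument finds a directed sequence in every unbounded space. Passing to a subsequence that retains $a_0$ does not change the numbers attached to the remaining points. The \emph{margin} of $a_i$ is
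\[
 \gamma_i:=\min\{\beta_i,\ r_i-\beta_i\}.
\]
Here $\beta_i$ is the progress towards the distant points made by moving from $a_0$ to $a_i$, and $r_i-\beta_i$ is the length of the detour through $a_i$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $U$ and $\cref$, such that the following statements hold for every directed sequence $(a_i)$.
\begin{enumerate}
\item If $\{a_i:i\ge0\}$ has a bounded-error embedding, then $\gamma_i\to\infty$.
\item If $\gamma_i/\log r_i\to\infty$, then there is an infinite set $I$ of positive integers with the following property. For every integer $s\ge1$ there is an injection $\phi_s$ of $\{a_0\}\cup\{a_i:i\in I\}$ into $\bits^*$ such that, for all points $a,a'$ of this set,
\begin{equation}\label{eq:main}
 0\le\dK(\phi_s(a),\phi_s(a'))-s\rho(a,a')\le C.
\end{equation}
\item Suppose, in addition to the hypothesis of part 2, that the reals $\rho(a_i,a_j)$ and $\beta_i$ are uniformly computable. For any non-computable set $Z$, the set $I$ can be chosen so that it does not compute $Z$.
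\end{enumerate}
\end{theorem}

Consider $a_j=(j^3,j^2)$ in the Euclidean plane. Then $\beta_i=i^3$ and $r_i-\beta_i\sim i/2$, so parts 2 and 3 apply. For $a_j=(j^2,j)$ we have $\beta_i=i^2$ and $r_i-\beta_i\to1/2$. Part 1 then excludes every infinite subset, since adding the single point $a_0$ does not affect the existence of a bounded-error embedding.

\subsection{Normed spaces and distance tables}
\begin{corollary}\label{cor:norm}
Let $V$ be a finite-dimensional real normed space. If its unit ball is a polytope, then no unbounded subset of $V$ has a bounded-error embedding. Otherwise some unbounded subset of $V$ has a string scale-embedding satisfying~\eqref{eq:main}.
\end{corollary}

An \emph{infinite distance table} is an integer-valued function $\tau(i,j)$, $i,j\ge0$, for which there are strings $x_0,x_1,\ldots$, infinitely many of them distinct, and a constant $E$ with
\begin{equation}\label{eq:table}
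 |\dK(x_i,x_j)-\tau(i,j)|\le E\qquad(i,j\ge0).
\end{equation}
The strings are not part of the table. A total function $F$ is \emph{diagonally non-computable} if $F(h)\ne\varphi_h(h)$ whenever the $h$th partial computable function $\varphi_h$ is defined at $h$.

\begin{theorem}\label{thm:table}
\begin{enumerate}
\item Every infinite distance table computes a diagonally non-computable function. In particular, no such table is computable.
\item For every non-computable set $Z$, some infinite distance table does not compute $Z$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:none}
An unbounded metric space $(S,\rho)$ has no bounded-error embedding in any of the following cases:
\begin{enumerate}
\item its isometry group acts transitively;
\item $\rho$ is an ultrametric, or $\rho=\rho_0^\alpha$ for a metric $\rho_0$ and some $0<\alpha<1$;
\item it contains an unbounded sequence of points with uniformly computable pairwise distances.
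\end{enumerate}
\end{corollary}

\section{Unbounded scale-embeddings}\label{sec:construction}
The proof of Theorem~\ref{thm:main}(2) keeps a large set of candidate strings for every point not yet encoded. We first show that these sets are large initially, and then that they stay large when one more string is chosen, apart from a few exceptional choices. Next we select points for which the exceptional choices overlap. Finally we choose the strings in order.

Let $\Gamma=((z_1,b_1),\ldots,(z_p,b_p))$ be a possibly empty list of pairs, each consisting of a string and a nonnegative integer. For integers $c,k\ge1$, let $Y_c(\Gamma,k)$ be the set of $y\in\bits^{k+1}$ such that
\begin{equation}\label{eq:candidates}
 k<K(y)\le k+c,\qquad k-b_i<K(y\mid z_i)\le k-b_i+c\quad(1\le i\le p).
\end{equation}
We write $\Gamma\cdot(x,b)$ for the list extended by $(x,b)$. Fix computable approximations $K_t$, nonincreasing in the stage $t$, that converge to $K$.

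\subsection{The initial candidates}
\begin{lemma}\label{lem:base}
There is a constant $c_0\ge1$ such that $|Y_c(\emptyset,k)|\ge2^k/k^2$ for all $c\ge c_0$ and $k\ge1$.
\end{lemma}
\begin{proof}
At most $2^k$ strings have complexity at most $k$. At every stage $t$ we can therefore select the lexicographically first $\ceil{2^k/k^2}$ strings of length $k+1$ with $K_t(y)>k$. Give weight $2^{-k}$ to every string of this length that is ever selected.

A selected string either belongs to the final selection or has $K(y)\le k$. In the second case its weight is at most $2^{-K(y)}$. The total weight over all $k$ is thus at most $1+\sum_k(k^{-2}+2^{-k})$. By~\eqref{eq:coding}, the strings in the final selection satisfy $k<K(y)\le k+c_0$ for a fixed $c_0$.
\end{proof}

\subsection{Adding one condition}
Call a tuple $w=(c,\Gamma,n,b,g)$, with positive integers $c,n,b,g$, \emph{admissible} if
\begin{equation}\label{eq:admissible}
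 g\ge2c,\qquad 3g\le b\le n-3g,\qquad K(w)\le g/2.
\end{equation}
The admissible tuples are computably enumerable.

\begin{lemma}\label{lem:extension}
There is an integer $c\ge c_0$ with the following property. Let $(c,\Gamma,n,b,g)$ be admissible, let $k\ge4n$, and suppose that $|Y_c(\Gamma,k)|\ge2^{k-g}/k^2$. Then
\begin{equation}\label{eq:extension}
 |Y_c(\Gamma\cdot(x,b),k)|\ge2^{k-2n}/k^2
\end{equation}
for all but at most $3\cdot2^{n-2g}$ strings $x$ of length $n+1$.
\end{lemma}

The same $c$ occurs in the hypothesis and the conclusion. This is what permits infinitely many applications.

\begin{proof}
We run one enumeration for each admissible $w=(c,\Gamma,n,b,g)$ and each $k\ge4n$. All values of $c$ are included, and the required value is chosen afterwards.

\emph{The enumeration.} Fix $w$ and $k$. Throughout, $x$ has length $n+1$ and $y$ has length $k+1$. At stage $t$, call $y$ \emph{active} if it satisfies~\eqref{eq:candidates} with $K_t$ in place of $K$. The stages at which $y$ is active form an interval. Call a pair $(x,y)$ \emph{open} if $K_t(y\mid x)>k-b$, and \emph{closed} otherwise. A closed pair stays closed. Put
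\[
 q=\ceil{2^{k-2n}/k^2},\qquad N_t=|\{y:K_t(y)\le k+c\}|.
\]
We enumerate a set $M$ of pairs, and call the open members of $M$ \emph{live}. At stage $t$, for as long as possible, add to $M$ the first open pair $(x,y)$ such that
\begin{enumerate}
\item[(i)] $y$ is active and belongs to no live pair;
\item[(ii)] $x$ belongs to fewer than $q$ live pairs with active second component;
\item[(iii)] $x$ belongs to fewer than $\floor{2^{-b-g}N_t}$ live pairs.
\end{enumerate}
There are finitely many pairs, so all these data reach a final state. Write $N=N_{w,k}$ for the final value of $N_t$.

In the final state, each $y$ belongs to at most one live pair, and there are at most $N$ live pairs. Each $x$ belongs to at most $2^{-b-g}N$ live pairs, and to at most $q$ live pairs with active second component. To check either bound, consider the last of the pairs in question to enter $M$. At that moment the others were live, and in the second case their second components were active.

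\emph{The complexity of enumerated pairs.} Let $\mu(y\mid x)$ be the supremum of $2^{b-k}$ over all enumerations that put $(x,y)$ into their set $M$, or zero if there is none. This function is lower semicomputable. If the pair eventually closes in one of these enumerations, then the corresponding value $2^{b-k}$ is at most $2^{-K(y\mid x)}$. Therefore
\[
 \sum_y\mu(y\mid x)\le\sum_y2^{-K(y\mid x)}
   +\sum_w\sum_k2^{b-k}\,2^{-b-g}N_{w,k}.
\]
For fixed $w$, different values of $k$ count strings of different lengths. Kraft's inequality thus gives $\sum_k2^{-k-c}N_{w,k}\le1$. Since $c-g\le-g/2\le-K(w)$, we obtain
\[
 \sum_y\mu(y\mid x)\le1+\sum_w2^{c-g}\le2.
\]
By~\eqref{eq:coding} there is a constant $c_1$, independent of $w$ and $k$, such that every pair that is live in the final state satisfies
\begin{equation}\label{eq:live}
 k-b<K(y\mid x)\le k-b+c_1.
\end{equation}

There are also constants $c_2,c_3$, independent of $w$ and $k$, such that
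\begin{equation}\label{eq:two}
 \sum_{z\in\bits^*}2^{-K(z)-K(y\mid z)}\le2^{c_2-K(y)},\qquad K(x)\le n+K(w)+c_3.
\end{equation}
The first inequality follows from~\eqref{eq:coding}; it plays the part of the interval bound in~\cite[Lemma 9]{hou}. For the second, describe $w$ and then list the $n+1$ bits of $x$. Now fix an integer $c\ge\max\{c_0,c_1,c_2+c_3\}$.

\emph{The exceptional strings.} Assume the hypotheses of the lemma and consider the final state. The active strings are the members of $Y_c(\Gamma,k)$. As $n\ge6g\ge12$ and $k\ge4n$, we have $2^{k-2n}\ge k^2$, and hence
\[
 q\,2^{n+1}\le2^{k-n+2}/k^2<2^{k-g}/k^2\le|Y_c(\Gamma,k)|.
\]
Some active string $y_0$ therefore belongs to no live pair. No further pair can be added to $M$. So for each $x$, either $(x,y_0)$ is closed, or (iii) fails, or (ii) fails.

If $(x,y_0)$ is closed, then $x$ contributes at least $2^{-n-g/2-c_3-k+b}$ to the sum in~\eqref{eq:two} for $y=y_0$. Since $K(y_0)>k$, the number of such $x$ is at most
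\[
 2^{n-b+g/2+c_2+c_3}\le2^{n-b+g}\le2^{n-2g}.
\]
Next, $N\ge|Y_c(\Gamma,k)|>2^{n+1}>2^{b+g}$, so the threshold in (iii) is at least $2^{-b-g-1}N$. There are at most $N$ live pairs. Thus (iii) fails for at most $2^{b+g+1}\le2\cdot2^{n-2g}$ strings $x$.

Every remaining $x$ belongs to $q$ live pairs with active second component. By~\eqref{eq:live}, these $q$ second components lie in $Y_c(\Gamma\cdot(x,b),k)$.
\end{proof}

From now on, $c$ is this constant and $Y=Y_c$.

\subsection{The choice of points}\label{sec:points}
Let $(a_i)$ satisfy the hypothesis of Theorem~\ref{thm:main}(2). Discard the finitely many terms other than $a_0$ with $\gamma_i\le20$, and choose integers $G_i$ with $\gamma_i/5<G_i<\gamma_i/4$. Then $3G_i+1<\beta_i<r_i-3G_i-1$. Fix a large integer $D$, depending only on $U$ and $c$. Pass to a subsequence that retains $a_0$, and renumber it, so that for $1\le i<j$ we have
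\begin{gather}
 3G_i+1<r_j-\rho(a_i,a_j)<r_i-3G_i-1,\qquad r_j>5r_i>20,\label{eq:sparse1}\\
 G_i>D\Bigl(i+\log r_i+\sum_{1\le h<i}r_h\Bigr).\label{eq:sparse2}
\end{gather}
This is possible because, once the earlier terms are fixed, every sufficiently late term can serve as the next one.

For an integer scale $s\ge1$, put
\[
 k_i=\ceil{sr_i},\qquad g_i=sG_i,\qquad b_{ij}=k_j-\ceil{s\rho(a_i,a_j)}.
\]
We suppress $s$ in this notation. By~\eqref{eq:sparse1}, for $1\le i<j$,
\begin{equation}\label{eq:range}
 3g_i\le b_{ij}\le k_i-3g_i,\qquad k_j\ge4k_i.
\end{equation}
We also have $k_h\le2sr_h$ and $\log k_i\le s+\log r_i+1$. For large $D$, condition~\eqref{eq:sparse2} therefore gives, at all scales,
\begin{equation}\label{eq:room}
 g_i\ge2c,\qquad k_i^2\le2^{g_i/2},\qquad 3\max\{i,s\}<2^{g_i/2},\qquad 2k_h\le g_i/2\quad(1\le h<i).
\end{equation}
Suppose that $\Gamma$ has at most one pair $(x,b)$ for each $1\le h<i$, with $|x|=k_h+1$ and $b\le k_h$. Writing out all entries shows that, for large $D$,
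\begin{equation}\label{eq:short}
 K(c,\Gamma,k_i,b_{ij},g_i)=O\Bigl(1+\log k_i+\sum_{1\le h<i}k_h\Bigr)\le g_i/2.
\end{equation}

For $i<j$, apply Lemma~\ref{lem:extension} with $(n,b,g,k)=(k_i,b_{ij},g_i,k_j)$ to every list $\Gamma$ that satisfies its hypotheses. Let $B_i^s(j)\subseteq\bits^{k_i+1}$ be the set of strings for which~\eqref{eq:extension} fails for at least one of these lists. By admissibility there are at most $2^{g_i/2}$ such lists, so
\[
 |B_i^s(j)|\le3\cdot2^{k_i-3g_i/2}.
\]
Put $B_i^s(j)=\emptyset$ for $j\le i$. For each $t\ge1$, define a finite colouring of the positive integers by
\[
 \chi_t(j)=\bigl(B_i^s(j)\bigr)_{1\le i,s\le t}.
\]
Call a set $I$ \emph{narrow} for $(\chi_t)$ if $|\chi_t(I)|\le t$ for every $t\ge1$. Infinite narrow sets exist: choose infinite sets $S_1\supseteq S_2\supseteq\cdots$ with $\chi_t$ constant on $S_t$, and take an increasing sequence whose $t$th term lies in $S_t$.

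For a narrow set $I$, taking $t=\max\{i,s\}$ and using~\eqref{eq:room} gives
\begin{equation}\label{eq:union}
 \Bigl|\bigcup_{j\in I}B_i^s(j)\Bigr|<2^{k_i-g_i}\qquad(i,s\ge1).
\end{equation}

\subsection{The choice of strings}\label{sec:strings}
\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $I$ be any infinite narrow set, and fix $s$. We choose strings $x_i$, $i\in I$, in increasing order of $i$. For $i\le j$ in $I$, let $\Gamma_{ij}$ be the list of pairs $(x_h,b_{hj})$ with $h\in I$ and $h<i$. Before choosing $x_i$, we require that
\begin{equation}\label{eq:invariant}
 |Y(\Gamma_{ij},k_j)|\ge2^{k_j-g_i/2}/k_j^2\qquad(j\in I,\ j\ge i).
\end{equation}
For $i=\min I$ this follows from Lemma~\ref{lem:base}.

By~\eqref{eq:room} and~\eqref{eq:invariant}, $Y(\Gamma_{ii},k_i)$ has at least $2^{k_i-g_i}$ elements. Using~\eqref{eq:union}, choose $x_i$ in this set and outside every $B_i^s(j)$ with $j\in I$. For each $j>i$ in $I$, the list $\Gamma_{ij}$ satisfies the hypotheses of Lemma~\ref{lem:extension}, by~\eqref{eq:range}--\eqref{eq:short} and~\eqref{eq:invariant}. Hence
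\[
 |Y(\Gamma_{ij}\cdot(x_i,b_{ij}),k_j)|\ge2^{k_j-2k_i}/k_j^2.
\]
The last inequality in~\eqref{eq:room} now gives~\eqref{eq:invariant} for the next element of $I$.

Put $x_0=\varepsilon$, $k_0=0$ and $\phi_s(a_i)=x_i$. These strings have distinct lengths. For $i<j$ in $I\cup\{0\}$, the relation $x_j\in Y(\Gamma_{jj},k_j)$ gives
\[
 \ceil{s\rho(a_i,a_j)}<K(x_j\mid x_i)\le\ceil{s\rho(a_i,a_j)}+c.
\]
In the opposite direction, $K(x_i\mid x_j)\le K(x_i)+O(1)\le k_i+O(1)$, and $k_i\le\ceil{s\rho(a_i,a_j)}$ by~\eqref{eq:range}. This proves~\eqref{eq:main}, with $C$ depending only on $U$ and $\cref$.
\end{proof}

\section{Geometric obstructions and normed spaces}\label{sec:obstructions}
\subsection{The two margins}
The next lemma is a metric form of the folklore observation that all long strings share information about the halting problem.

\begin{lemma}\label{lem:progress}
Suppose that $(S,\rho)$ has a bounded-error embedding, and let $o\in S$ and $m>0$. For every $a$ sufficiently far from $o$, there is $R$ such that
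\[
 \rho(a,v)\le\rho(o,v)-m\qquad\text{whenever }\rho(o,v)\ge R.
\]
\end{lemma}
\begin{proof}
Given $x$ and an integer $h\ge1$, enumerate from below the weights $2^{h-K(y)}$ of the strings $y$ with $|y|\ge|x|$. Discard any increment that would make the total exceed one, and call the result $\mu_h(y\mid x)$. Since $\sum_y2^{-K(y)}$ converges, nothing is discarded when $x$ is long enough in terms of $h$. For such $x$, applying~\eqref{eq:coding} to $\sum_hh^{-2}\mu_h$ gives
\begin{equation}\label{eq:tail}
 K(y\mid x)\le K(y)-h+2\log h+O(1)\qquad(|y|\ge|x|).
\end{equation}

Let $f$ be the embedding. The length of $f(v)$ tends to infinity with $\rho(o,v)$. For fixed $x$ and all sufficiently long $y$, we have $\dK(x,y)=K(y\mid x)+\cref$, because $K(x\mid y)$ stays bounded. Moreover, $K(y)\le K(y\mid f(o))+O(1)$. Taking $x=f(a)$ and $y=f(v)$ in~\eqref{eq:tail}, we obtain
\[
 \rho(a,v)\le\rho(o,v)-h+2\log h+O(1)
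\]
for all sufficiently distant $v$, with a constant independent of $h,a,v$. It remains to take $h$ large in terms of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Lemma~\ref{lem:progress} gives $\beta_i\to\infty$. For the other margin we use~\cite[Lemma 9]{hou}: for all strings $x,y$ and all $\delta\ge0$, at most $2^{\delta+O(1)}$ strings $z$ satisfy $\dK(x,z)+\dK(z,y)\le\dK(x,y)+\delta$.

Let $x_i$ be the image of $a_i$, and let $E$ be the error. Suppose that $r_i-\beta_i\le A$ for infinitely many $i$. For each such $i$ and all sufficiently large $j$,
\[
 \dK(x_0,x_i)+\dK(x_i,x_j)\le\dK(x_0,x_j)+A+3E+1.
\]
These indices $i$ give infinitely many distinct strings, and any finite number of them satisfy the inequality with a common $j$. This contradicts the cited bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}(1) and (2)]
In case 1, suppose that an embedding exists. Take $o,a,R$ from Lemma~\ref{lem:progress} with $m=1$, and let $\sigma$ be an isometry with $\sigma(a)=o$. Put $R'=R+\rho(o,a)$. For every $v$,
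\[
 \rho(o,\sigma v)=\rho(a,v)\le\max\{\rho(o,v)-1,\ R'\}.
\]
A high power of $\sigma$ therefore moves any two given points into the ball of radius $R'$ about $o$. So $S$ has diameter at most $2R'$, a contradiction.

In case 2, take a directed sequence in $S$. For an ultrametric, $\rho(a_i,a_j)=r_j$ once $r_j>r_i$. For $\rho=\rho_0^\alpha$, the numbers $\rho_0(a_0,a_j)$ and $\rho_0(a_i,a_j)$ tend to infinity with bounded difference, so the difference of their $\alpha$th powers tends to zero. In both cases $\beta_i=0$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

\subsection{Finite-dimensional norms}
\begin{proof}[Proof of Corollary~\ref{cor:norm}]
First suppose that $\|v\|=\max_{\lambda\in\Lambda}\lambda(v)$ for a finite set $\Lambda$ of linear functionals. Translate the given unbounded set so that it contains $a_0=0$. Choose points $a_j$ in it such that $r_j\to\infty$ and, for every $\lambda\in\Lambda$, the numbers $r_j-\lambda(a_j)$ have a limit $\delta_\lambda\in[0,\infty]$. The set $\Lambda_0=\{\lambda:\delta_\lambda<\infty\}$ is nonempty. Since
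\[
 r_j-\|a_j-a_i\|=\min_{\lambda\in\Lambda}\bigl(r_j-\lambda(a_j)+\lambda(a_i)\bigr),
\]
the sequence is directed, with $\beta_i=\min_{\lambda\in\Lambda_0}(\delta_\lambda+\lambda(a_i))$. Hence
\[
 r_i-\beta_i=\max_{\lambda\in\Lambda_0}\bigl(r_i-\lambda(a_i)-\delta_\lambda\bigr)\longrightarrow0,
\]
and Theorem~\ref{thm:main}(1) rules out an embedding.

Now suppose that the unit ball is not a polytope. The norm is convex, so it is differentiable on a dense set. Its derivative at a point $u\ne0$ of this set is the unique functional of dual norm one that takes the value $\|u\|$ at $u$. If only finitely many derivatives occurred, their maximum would equal the norm on a dense set, and hence everywhere. There are therefore unit vectors $u_j$ with pairwise distinct derivatives $\lambda_j$.

Pass to a subsequence such that $u_j\to u$, $\lambda_j\to\lambda$, and $\lambda_j\ne\lambda$ for all $j$. The numbers $\theta_j=\lambda(u_j)$ tend to $\lambda(u)=1$, and $\theta_j<1$ by uniqueness of $\lambda_j$. We may assume that $0<\theta_j<1$ for all $j$.

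For fixed $v$ and $j$, differentiability gives $r-\|ru_j-v\|\to\lambda_j(v)$ as $r\to\infty$. Put $a_0=0$, and choose $a_j=r_ju_j$ successively, with $r_j\ge j$ so large that
\[
 \bigl|r_j-\|a_j-a_i\|-\lambda_j(a_i)\bigr|\le1/j\quad(i<j),\qquad
 r_j\min\{\theta_j,1-\theta_j\}\ge j\log r_j.
\]
This sequence is directed, with $\beta_i=\theta_ir_i$ and $\gamma_i\ge i\log r_i$. Theorem~\ref{thm:main}(2) completes the proof.
\end{proof}

\section{Infinite distance tables}\label{sec:tables}
\subsection{Non-computability}
Suppose that the distances from a distant string $y$ to $p$ given strings are known. We distribute the candidates for $y$ evenly among those $p$ strings. The one that receives $y$ can then describe it with a saving of $\log p$ bits. Since the $p$ strings are unknown, we reserve a different distant point for each guess.

\begin{proof}[Proof of Theorem~\ref{thm:table}(1)]
Let $\tau$, $(x_i)$ and an integer $E$ satisfy~\eqref{eq:table}. Constants in this proof may depend on $x_0$ and $E$. For each $h\ge1$ we compute from $\tau$ a finite array $T_h$ with $K(T_h)\ge h-O(1)$.

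Put $p=2^h$. The set of strings $x_i$ is unbounded, so we can find indices $i_1,\ldots,i_p$ whose pairwise $\tau$-values exceed $E$. The strings $z_l=x_{i_l}$ are then distinct. We have $K(z_l)\le\tau(0,i_l)+O(1)$. We can therefore compute a number $L$ that bounds every $K(z_l)$ and also $K(z_1,\ldots,z_p)$.

For each binary string $w$ of length at most $L$, choose an index $j_w$ and put
\[
 t_{l,w}=\tau(i_l,j_w)+E\qquad(1\le l\le p).
\]
By the triangle inequality, all these numbers are large when $\tau(0,j_w)$ is large. Choosing the indices successively, we ensure that no number occurs for two different strings $w$, and that all entries exceed $L+h+A$ for a large constant $A$. Let $T_h=(t_{l,w})$. Since $K(z_l\mid x_{j_w})\le L+O(1)$, the distance between $z_l$ and $x_{j_w}$ is attained in the other direction. Thus
\begin{equation}\label{eq:window}
 t_{l,w}-2E-\cref\le K(x_{j_w}\mid z_l)\le t_{l,w}.
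\end{equation}

Now consider any integer array $T=(t_{l,w})$ of this shape, with $p=2^h$ rows, entries at least $h$, and no number occurring for two different $w$. We define weights $\mu_T$, initially zero. For each $w$, wait until $U(w,\varepsilon)$ outputs a tuple $(z'_1,\ldots,z'_p)$ of distinct strings. If this happens, enumerate
\[
 P_w=\{y:K(y\mid z'_l)\le t_{l,w}\text{ for all }l\}
\]
and assign its elements cyclically to $z'_1,\ldots,z'_p$. When $y$ is assigned to $z'_l$, add $p\,2^{-t_{l,w}}$ to $\mu_T(y\mid z'_l)$.

Fix a string $z$. It occurs at most once in the tuple produced by $w$. If it occurs in position $l$ and $t=t_{l,w}$, then $w$ contributes at most
\[
 p\,2^{-t}\bigl(|P_w|/p+1\bigr)\le2^{-t}\,|\{y:K(y\mid z)\le t\}|+2^{h-t}
\]
to $\sum_y\mu_T(y\mid z)$. Different $w$ give different values $t\ge h$. Summing over $t$ and using Kraft's inequality gives $\sum_y\mu_T(y\mid z)\le4$. We can therefore apply~\eqref{eq:coding} to $\sum_T2^{-K(T)}\mu_T$.

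Take $T=T_h$, and let $w$ be a program of length at most $L$ for $(z_1,\ldots,z_p)$. By~\eqref{eq:window}, $x_{j_w}$ belongs to $P_w$, so it is assigned to some $z_l$. Hence
\[
 K(x_{j_w}\mid z_l)\le K(T_h)+t_{l,w}-h+O(1).
\]
Comparison with~\eqref{eq:window} yields $K(T_h)\ge h-O(1)$.

The last step is the one used by Kjos-Hanssen, Merkle and Stephan~\cite{kms}. Let $F(h)$ be the code of $T_h$. A defined value $\varphi_h(h)$ has complexity $O(\log(h+2))$, so it differs from $F(h)$ for all large $h$. Changing finitely many values of $F$ gives a diagonally non-computable function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}(3)]
Compute integers within one of the pairwise distances of the given sequence. A bounded-error embedding would make this a computable infinite distance table.
\end{proof}

\subsection{Avoiding a given non-computable set}
Every infinite narrow set works in Section~\ref{sec:strings}, so it remains to find one that does not compute $Z$. We use the following theorem of Dzhafarov and Jockusch~\cite{dj}; see also~\cite[Definition 1.4 and Theorem 1.8]{cp}. If an infinite set $S$ does not compute $Z$, then every finite colouring of $S$, computable or not, is constant on an infinite subset of $S$ that does not compute $Z$. The proof below adapts the forcing method used for thin sets, as in~\cite{cp}.

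By a \emph{system} we mean a sequence $\chi=(\chi_t)_{t\ge1}$ of arbitrary colourings of the positive integers, where $\chi_t$ takes values in $\{1,\ldots,N(t)\}$ for a computable function $N$.

\begin{lemma}\label{lem:avoid}
For every system $\chi$ and every non-computable $Z$, there is an infinite set that is narrow for $\chi$ and does not compute $Z$.
\end{lemma}
\begin{proof}
Start with $F_0=\emptyset$, $t_0=0$, $\chi^0=\chi$, and the set $S_0$ of all positive integers. At stage $e\ge1$, choose $t_e>t_{e-1}$ with $t_e\ge2^e(|F_{e-1}|+1)$. By the cited theorem, there is an infinite $S_e\subseteq S_{e-1}$, lying above $F_{e-1}$ and not computing $Z$, on which $\chi^{e-1}_t$ is constant for every $t<t_e$.

Call a finite set $H\subseteq S_e$ \emph{$e$-small} for a system $\eta$ if
\[
 |\eta_t(H)|\le2^{-e}t\qquad(t\ge t_e).
\]
We will choose a set $H_e$ that is $e$-small for $\chi^{e-1}$, put $F_e=F_{e-1}\cup H_e$, and choose a system $\chi^e$ such that each $\chi^e_t$ refines $\chi^{e-1}_t$. Let $I=\bigcup_eF_e$.

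These rules imply that, for all $d\ge0$ and $t\ge1$,
\begin{equation}\label{eq:narrow}
 |\chi^d_t(I\setminus F_d)|\le\max\{1,2^{-d}t\}.
\end{equation}
Indeed, if $t<t_{d+1}$, then $\chi^d_t$ is constant on $S_{d+1}\supseteq I\setminus F_d$. Otherwise $t_e\le t<t_{e+1}$ for some $e>d$. Since $I\subseteq F_{e-1}\cup H_e\cup S_{e+1}$, the number of colours is then at most $|F_{e-1}|+2^{-e}t+1\le2^{1-e}t\le2^{-d}t$. The case $d=0$ says that $I$ is narrow.

At odd stages, take a singleton for $H_e$ and keep the system unchanged. This makes $I$ infinite.

At stage $e=2m$, we ensure that the $m$th Turing functional $\Phi_m$ does not compute $Z$ from $I$. Let $W$ consist of the pairs $(n,v)$, $v\in\bits$, with the following property. For every system $\eta$ with the same colour bounds as $\chi^{e-1}$, there is a set $H$ that is $e$-small for $\eta$ and satisfies
\[
 \Phi_m^{F_{e-1}\cup H}(n)=v,
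\]
by a computation with no queries above $\max(F_{e-1}\cup H)$. Whether a given $H$ is $e$-small depends only on the finitely many values $\eta_t(j)$ with $j\in H$ and $t<2^e|H|$. The colour bounds are computable, so compactness shows that $W$ is computably enumerable in $S_e$. Hence $W$ is not the graph of the characteristic function of $Z$. There are two cases.

If $(n,v)\in W$ for some $v\ne Z(n)$, apply the defining property to $\eta=\chi^{e-1}$. Take the resulting set as $H_e$ and keep the system unchanged. Then $\Phi_m^I(n)=v\ne Z(n)$.

Otherwise $(n,Z(n))\notin W$ for some $n$. Take a system $\eta$ witnessing this, and put $H_e=\emptyset$ and $\chi^e_t=(\chi^{e-1}_t,\eta_t)$. By~\eqref{eq:narrow} with $d=e$, every finite subset of $I\setminus F_{e-1}$ is $e$-small for $\eta$. If $\Phi_m^I(n)=Z(n)$, a long enough initial segment of $I\setminus F_{e-1}$ would contradict the choice of $\eta$.
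\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3) and Theorem~\ref{thm:table}(2)]
Under the computability hypothesis, the integers $G_i$ and the subsequence in Section~\ref{sec:points} can be found computably, because the conditions imposed on them are strict inequalities between computable reals. The number of possible values of $\chi_t$ then has a computable bound. Lemma~\ref{lem:avoid} supplies an infinite narrow set $I$ that does not compute $Z$. Returning to the original numbering does not change its Turing degree. This proves Theorem~\ref{thm:main}(3).

Apply this to $a_j=(j^3,j^2)$, and list $I$ as $i_0<i_1<\cdots$. By~\eqref{eq:main} with $s=1$,
\[
 \tau(m,n)=\floor{\|a_{i_m}-a_{i_n}\|_2}
\]
is an infinite distance table. It is computable from $I$, so it does not compute $Z$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Unbounded string scale-embeddings exist with constant error, and they can be found inside every finite-dimensional normed space whose unit ball is not a polytope. The embedded space is never homogeneous or computable.

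Three questions remain open here. Theorem~\ref{thm:main} does not decide all directed sequences whose margins tend to infinity at most logarithmically. Our strings at different scales are chosen separately, and we do not know whether an unbounded space can have a sequence scale-embedding. Finally, Theorem~\ref{thm:table} does not identify exactly which oracles compute an infinite distance table.

\end{document}
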